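\documentclass[11pt,authoryear]{elsarticle}

\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_{\ge 0}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\begin{frontmatter}

\title{Beyond source indifference: rank bounds on the core stability of strategy-proof route auctions}
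\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how close to the core a strategy-proof auction of divisible network
capacity can come when source prices depend on the consumer. Let $C$ be the
matrix of source prices, with infinite entries for denied access, and suppose
that the two directions of a pipe are booked separately. Let $\alpha(C)$ be the
infimum of the factors $\alpha$ such that every network has a strategy-proof,
individually rational auction that gives every coalition at least $1/\alpha$ of
its value. Cs\'aji and Csercsik showed that the factor is $1$ under source
indifference. We prove that, for every $C$, it lies between the \emph{tropical
rank} and the \emph{Kapranov rank} of $C$. It equals the tropical rank for
generic prices and whenever there are at most five sources. For unrestricted
origin--destination bids with $k$ sources the optimal factor is exactly $k$, and
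linear programming attains it. If every contract departs from common posted
prices only by surcharging or barring at most $d$ sources, the factor is at most
$d+1$, however many sources there are, and this is tight. The general upper bound
comes from Vickrey--Clarke--Groves (VCG) payments in an algebraically constructed
surrogate of the network; we make no running-time claim for it. If counterflows
are netted instead, no finite factor holds on all networks once the tropical rank
exceeds one.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

\subsection{Motivation and background}

A regulator who auctions pipeline capacity would like shippers to bid truthfully.
It would also like an outcome that no group of shippers can improve on by dealing
with the capacity holder separately. Building on the convex combinatorial auction
of \citet{Csercsik2022}, \citet{CC2026} study these two aims for
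origin--destination (OD) bids, where the mechanism does the routing. If all
consumers face the same source prices and care only about the delivered quantity,
they show that VCG achieves both. With dedicated sources VCG may leave the core,
and they restore stability by nodal prices, giving up dominant strategies.

Source indifference is a demanding assumption. Bilateral discounts, import duties
and embargoes all violate it. Beyond it VCG has no approximate guarantee either:
in the series example of \citet{CC2026}, with two sources, a coalition of value
$2$ receives nothing. This leaves open whether a different strategy-proof auction
can keep part of the stability, and which feature of the supply contracts
determines how much.

We show that the relevant feature is a rank of the matrix of source prices.
Source indifference is the case of rank one. A matrix of small rank may involve
many sources and many different contracts, and the guarantee it gives does not
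depend on the size of the network, the number of bidders or their market shares.

\subsection{Contributions}

Call an auction \emph{$\alpha$-stable} if it is individually rational and every
coalition containing the auctioneer receives at least $1/\alpha$ of the net
welfare it could create alone. For a price matrix $C$, let $\alpha(C)$ be the best
factor that strategy-proof auctions can guarantee over all networks. Except in
item~4, the two directions of a pipe are booked separately.

\begin{enumerate}[leftmargin=1.6em]
\item \textbf{An upper bound (Section~\ref{sec:upper}).} If $C$ has Kapranov rank
$r$, then every network has a deterministic, prior-free, strategy-proof and
$r$-stable auction (Theorem~\ref{thm:upper}). Bidders may submit arbitrarily many
licences under a joint quantity cap. The proof replaces the price at each node by
an $r$-dimensional module. In general this is an existence result, without a
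bound on running time.

\item \textbf{A lower bound (Section~\ref{sec:lower}).} For every factor below
the tropical rank of $C$ there is a network on which no strategy-proof auction
attains it (Theorem~\ref{thm:lower}). This remains true for randomised, Bayesian
incentive compatible auctions that know the prior.

\item \textbf{Exact values (Sections~\ref{subsec:exact}
and~\ref{subsec:embargo}).} The factor $\alpha(C)$ equals the tropical rank for
generic matrices, for all matrices with at most five sources, and in several
further cases. Every matrix of tropical rank above one costs a factor of at least
$2$. In the general OD model with $k$ sources, it is optimal in the worst case to
reserve $1/k$ of every arc for each source and then run VCG. One discount per
contract can cost the full factor $k$, whereas up to $d$ surcharges or embargoes
per contract cost at most $d+1$.

\item \textbf{Netting (Section~\ref{subsec:netting}).} If counterflows cancel and
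the tropical rank is at least two, there is a network with two bidders on which no
strategy-proof auction is $\alpha$-stable for any finite $\alpha$.
\end{enumerate}

We do not determine $\alpha(C)$ for every matrix, since the two ranks can differ.
Sections~\ref{sec:model} and~\ref{sec:prelim} set up the model, and
Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss its scope and the
remaining questions.

\subsection{Related work}

That VCG is in the core when the coalition value is submodular is due to
\citet{AM2002}. \citet{CC2026} establish submodularity under source indifference
by taking minima and maxima of node potentials, and our Lemma~\ref{lem:vcg}
reuses this argument. Core-selecting auctions \citep{DM2008} keep exact stability
and relax incentives; \citet{GL2016} show that the conflict between the two
persists in Bayesian equilibrium. Closest to our question are the
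core-competitive auctions of \citet{GKP2015} and \citet{MT2019}. These are
truthful auctions for binary single-parameter bidders whose revenue approximates
the minimum core revenue, with factors that grow with the instance. Our
requirement is different: we relax each coalition constraint separately, and our
bidders have multi-parameter valuations.

The two ranks were introduced by \citet{DSS2005}, and the cases in which they
agree were completed by \citet{CJR2011} and \citet{Shitov2013}. Tropical geometry
has entered auction theory before, in connection with the existence of
equilibrium \citep{BK2019}. For matrices that only record access, the tropical
rank is the size of a largest triangular submatrix with finite diagonal.
\citet{CM2017} bound the flow--cut gap of directed multicut in terms of this
parameter, and our use of distances from the sources resembles their rounding.
Submodular optimisation over modules of a valuation ring was developed by
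\citet{Hirai2019} for computing degrees of determinants, and we borrow that
structure. The convexity argument in Proposition~\ref{prop:surrogate} belongs to
the theory of L-convex functions \citep{Murota2003}.

Our lower bound applies the payment identity of \citet{Myerson1981} on a grid
similar to the multicut example of \citet{SSZ2004}. The underlying obstacle is
free riding, as in \citet{MP1990}. The netting result reduces to bilateral trade
\citep{MS1983,HR1987}.

\section{Network model}\label{sec:model}

A \emph{network} is a directed graph $G=(N,E)$ in which arc $e$ has a finite
capacity $\bar q_e\ge0$ and a unit transfer cost $c_e\ge0$. It has $k$ source
nodes, named $1,\dots,k$, and a finite set $I$ of bidders. Bidder $i$ consumes at
its own node $n_i$, which is not a source. Until Section~\ref{subsec:netting} we
use the directed-arc convention: flows on opposite arcs do not cancel. We write
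$[k]=\{1,\dots,k\}$ and $z^+=\max\{z,0\}$.

\subsection{Contracts and licences}

\begin{definition}[Price matrix]
A \emph{price matrix} is a matrix $C=(c_{sj})\in(\Rp\cup\{\infty\})^{k\times\ell}$
with at least one finite entry. Its columns are called \emph{contracts}. A unit
drawn from source $s$ under contract $j$ costs $c_{sj}$, and $c_{sj}=\infty$ means
that the source is barred.
\end{definition}

\begin{definition}[Bids]
Bidder $i$ submits a cap $Q_i\ge0$ and a finite set $\mathcal B_i$ of
\emph{licences} $b=(j_b,q_b,v_b)$. Licence $b$ asks for up to $q_b\ge0$ units
under contract $j_b$, worth $v_b\ge0$ each. If $x_{ij}$ units are delivered to $i$
under contract $j$, its value is
\[
 V_i(x_i)=\max\Bigl\{\sum_{b\in\mathcal B_i}v_bd_b:\ 0\le d_b\le q_b,\ \
 \sum_b d_b\le Q_i,\ \ \sum_{b:\,j_b=j}d_b\le x_{ij}\ \ \forall j\Bigr\}.
\]
\end{definition}

The mechanism chooses sources and routes. For $x\in\R^{I\times[\ell]}$, let
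$\Gamma(x)$ be the least total source and transfer cost of path flows that deliver
$x$ within the capacities, with $\Gamma(x)=\infty$ if there are none. This is a
polyhedral convex function with a compact domain in the nonnegative orthant.

\begin{example}[The two regimes of \citealp{CC2026}]\label{ex:regimes}
Their restricted model is the case of one contract. Their general OD model with
$k$ sources is the case of the $k\times k$ matrix with zero diagonal and infinite
entries elsewhere. A licence then names its inlet, and a consumer-specific source
price is deducted from its value. Between these regimes lie markets in which each
consumer has its own price list but accepts gas of any permitted origin.
\end{example}

\subsection{Two ranks of a price matrix}

\begin{definition}[Tropical rank]
A square submatrix of $C$ is \emph{nonsingular} if the cheapest one-to-one
assignment of its sources to its contracts has finite cost and is unique. The
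\emph{tropical rank} $\tau(C)$ is the largest size of a nonsingular submatrix.
\end{definition}

For a field $\mathbb F$, let $\K$ be the field of formal series
$\sum_\gamma a_\gamma t^\gamma$ with coefficients in $\mathbb F$ and a
well-ordered set of real exponents. Let $\val(f)$ be the least exponent occurring
in $f$, with $\val(0)=\infty$. Then $\val(fg)=\val(f)+\val(g)$ and
$\val(f+g)\ge\min\{\val(f),\val(g)\}$.

\begin{definition}[Kapranov rank]
A \emph{lift} of $C$ is a matrix $X\in\K^{k\times\ell}$ with
$\val(X_{sj})=c_{sj}$ for all $s,j$. The \emph{Kapranov rank} $\kappa(C)$ is the
least rank of a lift, over all choices of $\mathbb F$.
\end{definition}

We have $\kappa(C)\le\min\{k,\ell\}$, using the lift $(t^{c_{sj}})$ with
$t^\infty=0$. Inspecting the $2\times2$ submatrices through one finite entry shows
that $\tau(C)=1$ exactly when $c_{sj}=a_s+b_j$ for some
$a_s,b_j\in\R\cup\{\infty\}$. This is source indifference, up to a charge that
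depends only on the contract.

\section{Preliminaries: approximate core and network profit}\label{sec:prelim}

An \emph{auction} for a given network and price matrix maps bids to feasible
flows, the resulting deliveries $x$, and payments $p_i$. Bidder $i$ has payoff
$u_i=V_i(x_i)-p_i$. The auctioneer's payoff $u_0$ is $\sum_ip_i$ less the source
and transfer costs. The auction is \emph{strategy-proof} if truthful bidding is a
dominant strategy. Together with the auctioneer, a set $S\subseteq I$ can create
\[
 w(S)=\max_x\Bigl\{\sum_{i\in S}V_i(x_i)-\Gamma(x)\Bigr\}.
\]

\begin{definition}[Stability factor]
For $\alpha\ge1$, an auction is \emph{$\alpha$-stable} if at every truthful
profile $u_i\ge0$ for all $i\in I$ and
\begin{equation}\label{eq:stable}
 u_0+\sum_{i\in S}u_i\ \ge\ \frac{w(S)}{\alpha}\qquad\text{for all }S\subseteq I .
\end{equation}
We let $\alpha(C)$ be the infimum of all $\alpha$ such that every network admits a
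strategy-proof $\alpha$-stable auction for $C$.
\end{definition}

For $\alpha=1$ this is the core. Taking $S=\emptyset$ in \eqref{eq:stable}
excludes a deficit, and taking $S=I$ guarantees $1/\alpha$ of the optimal welfare.
Taking $S$ to be the set of bidders with zero payoff gives a revenue guarantee.

The \emph{network profit} at delivery prices $\mu\in\R^{I\times[\ell]}$ is
$R(\mu)=\max_x\{\mu\cdot x-\Gamma(x)\}$. Thus $R$ and $\Gamma$ are convex
conjugates of each other. For tolls $\lambda\in\Rp^E$, let $\dist_\lambda$ denote
distance with arc lengths $c_e+\lambda_e$. Linear programming duality for the path
flows gives
\begin{equation}\label{eq:R}
 R(\mu)=\min\Bigl\{\sum_e\bar q_e\lambda_e:\ \lambda\ge0,\ \
 \dist_\lambda(s,n_i)+c_{sj}\ge\mu_{ij}\ \ \forall s,i,j\Bigr\}.
\end{equation}
A function $f$ of a real vector is \emph{submodular} if
$f(\mu\wedge\mu')+f(\mu\vee\mu')\le f(\mu)+f(\mu')$, where $\wedge$ and $\vee$ are
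the coordinatewise minimum and maximum.

\section{The upper bound: VCG in a surrogate network}\label{sec:upper}

\subsection{Submodular surrogates and stability}

\begin{definition}[Surrogate]
For $r\ge1$, an \emph{$r$-surrogate} is a convex and submodular function
$\widetilde R:\R^{I\times[\ell]}\to\R$ with $R/r\le\widetilde R\le R$.
\end{definition}

A surrogate does not depend on the bids. We treat it as the profit function of a
fictitious network and run VCG there.

\begin{lemma}[Surrogates give stable auctions]\label{lem:vcg}
If an $r$-surrogate exists, there is a deterministic strategy-proof $r$-stable
auction.
\end{lemma}

\begin{proof}
Let $\widetilde\Gamma(x)=\sup_\mu\{\mu\cdot x-\widetilde R(\mu)\}$. Conjugation
reverses inequalities, so
\begin{equation}\label{eq:costs}
 \Gamma(x)\le\widetilde\Gamma(x)\le\Gamma(rx)/r .
\end{equation}
Put $\widetilde w(S)=\max_x\{\sum_{i\in S}V_i(x_i)-\widetilde\Gamma(x)\}$. The
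maximum exists because $\widetilde\Gamma$ is lower semicontinuous with a nonempty
bounded domain. The auction selects a maximiser $\widetilde x$ for $S=I$ and
delivers it at least cost, which is possible by \eqref{eq:costs}. It charges
\[
 p_i=\widetilde w(I\setminus\{i\})-\Bigl[\sum_{i'\ne i}V_{i'}(\widetilde x_{i'})
 -\widetilde\Gamma(\widetilde x)\Bigr].
\]
These are VCG payments for the fixed cost function $\widetilde\Gamma$, so the
auction is strategy-proof. Its payoffs satisfy
\begin{equation}\label{eq:payoffs}
 u_i=\widetilde w(I)-\widetilde w(I\setminus\{i\})\ge0,\qquad
 u_0+\sum_{i\in I}u_i=\sum_{i\in I}V_i(\widetilde x_i)-\Gamma(\widetilde x)
 \ge\widetilde w(I).
\end{equation}

We next show that $\widetilde w$ is submodular. For $\mu_i\ge0$, the surplus
$U_i(\mu_i)=\max_{x_i\ge0}\{V_i(x_i)-\mu_i\cdot x_i\}$ is obtained by filling
licences in order of their margin. Hence
\[
 U_i(\mu_i)=\int_0^\infty\min\Bigl\{Q_i,\sum_{b\in B(\mu_i,\theta)}q_b\Bigr\}
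 \,d\theta,\qquad
 B(\mu_i,\theta)=\{b\in\mathcal B_i:v_b-\mu_{ij_b}>\theta\}.
\]
The map $B(\cdot,\theta)$ turns minima into unions and maxima into intersections,
and the integrand is a submodular set function. So $U_i$ is submodular and
nonincreasing. Since $\widetilde R$ is finite and convex, Fenchel duality
\citep[Theorem~31.1]{Rockafellar1970} gives
\[
 \widetilde w(S)=\inf_{\mu\ge0}D_S(\mu),\qquad
 D_S(\mu)=\widetilde R(\mu)+\sum_{i\in S}U_i(\mu_i).
\]
Now $D_{S\cap T}(\mu\wedge\mu')+D_{S\cup T}(\mu\vee\mu')\le D_S(\mu)+D_T(\mu')$.
Here we use submodularity for $\widetilde R$ and for the bidders in both sets, and
monotonicity for the bidders in only one. Taking infima shows that $\widetilde w$
is submodular.

Adding the bidders outside $S$ one at a time now gives
$\sum_{i\notin S}u_i\le\widetilde w(I)-\widetilde w(S)$. By \eqref{eq:payoffs},
$u_0+\sum_{i\in S}u_i\ge\widetilde w(S)$. Finally, let $x$ attain $w(S)$. Each
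$V_i$ is concave with $V_i(0)=0$, so \eqref{eq:costs} gives
$\widetilde w(S)\ge\sum_{i\in S}V_i(x_i/r)-\Gamma(x)/r\ge w(S)/r$.
\end{proof}

\subsection{Modules as node potentials}

\begin{remark}[Intuition]
Under source indifference one number at each node, the price of gas there,
describes a dual solution. With $k$ sources one needs $k$ numbers, and the toll on
an arc is the \emph{largest} of $k$ price increases. The maximum destroys
submodularity. Replacing it by the \emph{sum} restores submodularity at the cost of
a factor $k$. A lift of rank $r$ allows us to store everything that the contracts
need to know about the $k$ prices in an $r$-dimensional object. The sum then has
only $r$ terms, although the coordinates in which they are measured change from
arc to arc.
\end{remark}

Let $\Oo=\{f\in\K:\val(f)\ge0\}$. A \emph{label} is a finitely generated
$\Oo$-submodule of $\K^r$ that spans $\K^r$. Larger labels will stand for lower
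prices, and multiplication by $t^\gamma$ for a price increase of $\gamma$.

We recall the standard normal form. In a nonzero matrix over $\K$, every entry is
an $\Oo$-multiple of an entry of least valuation. Pivoting on such entries
diagonalises the matrix by row and column operations that are invertible over
$\Oo$. Applied to a matrix of generators, this shows that a label has an
$\Oo$-basis of $r$ vectors. Applied to the transition matrix between bases of two
labels $M,M'$, it gives a basis $e_1,\dots,e_r$ of $\K^r$ and reals
$\beta_1,\dots,\beta_r$ with
\begin{equation}\label{eq:basis}
 M=\bigoplus_{h=1}^r\Oo e_h,\qquad M'=\bigoplus_{h=1}^r t^{\beta_h}\Oo e_h .
\end{equation}
In particular $M+M'$ and $M\cap M'$ are labels, with exponents
$\min\{0,\beta_h\}$ and $\max\{0,\beta_h\}$.

Let $\vol(M)$ be the valuation of the determinant of a basis of $M$. If
$M\subseteq M'$, the transition matrix has entries in $\Oo$, so
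$\vol(M)\ge\vol(M')$. This also shows that $\vol$ does not depend on the basis.
From \eqref{eq:basis},
\begin{equation}\label{eq:modular}
 \vol(M+M')+\vol(M\cap M')=\vol(M)+\vol(M').
\end{equation}
Define
\[
 \delta(M,M')=\vol(M')-\vol(M+M'),\qquad
 \Lambda(M,M')=\min\{\lambda\ge0:t^\lambda M\subseteq M'\}.
\]

\begin{lemma}[Arc inequalities]\label{lem:arc}
For all labels and all reals $a,b$:
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item $\Lambda(M,M')\le\delta(M,M')\le r\Lambda(M,M')$;
\item $|\delta(t^aM,t^bM')-\delta(M,M')|\le r|a-b|$;
\item $\delta(M_1+M_2,M_1'+M_2')+\delta(M_1\cap M_2,M_1'\cap M_2')
 \le\delta(M_1,M_1')+\delta(M_2,M_2')$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the basis \eqref{eq:basis}, $\Lambda(M,M')=\max_h\beta_h^+$ and
$\delta(t^aM,t^bM')=\sum_h(\beta_h+b-a)^+$. This gives (i) and (ii). For (iii),
put $N_1=M_1+M_1'$ and $N_2=M_2+M_2'$. Since
$(M_1\cap M_2)+(M_1'\cap M_2')\subseteq N_1\cap N_2$, the left side is at most
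\[
 \vol(M_1'+M_2')-\vol(N_1+N_2)+\vol(M_1'\cap M_2')-\vol(N_1\cap N_2).
\]
By \eqref{eq:modular}, applied twice, this equals the right side.
\end{proof}

\subsection{Construction of the surrogate}

\begin{proposition}[Lifts give surrogates]\label{prop:surrogate}
If $C$ has a lift of rank at most $r$, where $r$ is an integer, then every network
has an $r$-surrogate.
\end{proposition}

\begin{proof}
Factor the lift as $X_{sj}=\eta_j(\xi_s)$, with vectors $\xi_s\in\K^r$ and linear
forms $\eta_j$ on $\K^r$. Let $\mu_0\in\R$ and $\mu\in\R^{I\times[\ell]}$. A
family of labels $(M_v)_{v\in N}$ is \emph{admissible} for $(\mu_0,\mu)$ if
\[
 t^{\mu_0}\xi_s\in M_s\quad\text{for all }s,\qquad
 \val(\eta_j(y))\ge\mu_{ij}\quad\text{for all }i,j\text{ and }y\in M_{n_i}.
\]
Admissible families exist, because no node is both a source and a consumption
node: take large labels at the former and small labels at the latter. Define
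\[
 \Psi(\mu_0,\mu)=\inf\Bigl\{\sum_{e=(u,v)}\bar q_e\,\delta(t^{c_e}M_u,M_v):\
 (M_v)\text{ admissible for }(\mu_0,\mu)\Bigr\}\ \ge0 .
\]
We show that $\widetilde R(\mu)=\Psi(0,\mu)/r$ is an $r$-surrogate.

\paragraph{Submodularity}
Let $(M_v)$ be admissible for $\pi=(\mu_0,\mu)$ and $(M_v')$ for $\pi'$. Then
$(M_v+M_v')$ is admissible for $\pi\wedge\pi'$ and $(M_v\cap M_v')$ is admissible
for $\pi\vee\pi'$. Applying Lemma~\ref{lem:arc}(iii) on each arc shows that $\Psi$
is submodular.

\paragraph{Convexity}
Multiplying all labels by $t^\gamma$ shows that
$\Psi(\pi+\gamma\mathbf1)=\Psi(\pi)$. If $\|\pi-\pi'\|_\infty\le\varepsilon$, a
family admissible for $\pi$ becomes admissible for $\pi'$ when the source labels
are multiplied by $t^{-\varepsilon}$ and the consumer labels by $t^\varepsilon$.
By Lemma~\ref{lem:arc}(ii), $\Psi$ is therefore Lipschitz continuous.

Consider a pair $(\pi,\pi')$. Neither of the two replacements
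\[
 (\pi,\pi')\mapsto(\pi\vee\pi',\,\pi\wedge\pi'),\qquad
 (\pi,\pi')\mapsto(\pi-\gamma\mathbf1,\,\pi'+\gamma\mathbf1)
\]
changes $\pi+\pi'$ or increases $\Psi(\pi)+\Psi(\pi')$. Suppose that the entries
of $\pi-\pi'$ lie in $[-\Delta,\Delta]$. The first replacement moves them into
$[0,\Delta]$, and the second, with $\gamma=\Delta/4$, then moves them into
$[-\Delta/2,\Delta/2]$. On iterating, both vectors converge to the midpoint of the
original pair. By continuity, $2\Psi((\pi+\pi')/2)\le\Psi(\pi)+\Psi(\pi')$, and so
$\Psi$ is convex.

\paragraph{The bound $R(\mu)\le\Psi(0,\mu)$}
Given a family admissible for $(0,\mu)$, put $\lambda_e=\Lambda(t^{c_e}M_u,M_v)$
for $e=(u,v)$. Then $t^{c_e+\lambda_e}M_u\subseteq M_v$. If a path from $s$ to
$n_i$ has length $\theta$ under $c+\lambda$, it follows that
$t^\theta\xi_s\in M_{n_i}$, and hence
\[
 \theta+c_{sj}=\val\bigl(\eta_j(t^\theta\xi_s)\bigr)\ge\mu_{ij}.
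\]
So $\lambda$ is feasible in \eqref{eq:R}. By Lemma~\ref{lem:arc}(i), its value is
at most the value of the family.

\paragraph{The bound $\Psi(0,\mu)\le rR(\mu)$}
Let $\lambda$ be optimal in \eqref{eq:R} and put
\[
 M_v=t^{\Omega}\Oo^r+\sum_{s=1}^k t^{\dist_\lambda(s,v)}\Oo\,\xi_s .
\]
Then $\xi_s\in M_s$. At $n_i$, the form $\eta_j$ has valuation
$\dist_\lambda(s,n_i)+c_{sj}\ge\mu_{ij}$ on the generator belonging to $s$. For a
large enough real $\Omega$, it also has valuation at least $\mu_{ij}$ on
$t^\Omega\Oo^r$. So the family is admissible. The triangle inequality and
$c_e+\lambda_e\ge0$ give $t^{c_e+\lambda_e}M_u\subseteq M_v$ on every arc. By
Lemma~\ref{lem:arc}(i), $\delta(t^{c_e}M_u,M_v)\le r\lambda_e$, as required.
\end{proof}

Lemma~\ref{lem:vcg} and Proposition~\ref{prop:surrogate} together prove our first
main result.

\begin{theorem}[Upper bound]\label{thm:upper}
Under the directed-arc convention, for every price matrix $C$ and every network
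there is a deterministic strategy-proof auction that is $\kappa(C)$-stable.
\end{theorem}

\section{The lower bound: crossing routes}\label{sec:lower}

We construct $\tau(C)$ groups of bidders, each of which could fill the network on
its own. The routes of different groups cross so often that the auction gains
almost nothing by favouring individual high bidders. It can therefore collect only
a small part of the surplus, and the rest must be shared among the groups.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $C$ be a price matrix and $1\le\alpha<\tau(C)$. Under the directed-arc
convention there is an acyclic network with unit capacities on which no
strategy-proof auction is $\alpha$-stable. More strongly, there is a prior with
one unit licence per bidder and independent values under which no randomised,
Bayesian incentive compatible, interim individually rational auction satisfies
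\eqref{eq:stable} in expectation.
\end{theorem}

\begin{proof}
Write $\tau=\tau(C)$. Renumber so that the diagonal is the unique cheapest
assignment, of finite cost, in the leading $\tau\times\tau$ submatrix. Consider
the digraph on $[\tau]$ with an arc $s\to j$ of length $c_{sj}-c_{jj}$ whenever
$s\ne j$ and $c_{sj}<\infty$. By uniqueness every cycle has positive length. For a
small $\gamma>0$ there is thus no negative cycle after all lengths are reduced by
$\gamma$. Shortest-path potentials, shifted by a constant, give numbers
$a_1,\dots,a_\tau\ge\gamma$ with
\begin{equation}\label{eq:offset}
 a_s+c_{sj}\ \ge\ a_j+c_{jj}+\gamma\qquad(s,j\in[\tau],\ s\ne j).
\end{equation}

\paragraph{The network}
Fix a real $h>1$ and an integer $L\ge2$. Represent each point $g$ of the grid
$[L]^\tau$ by an arc $g^-\to g^+$ of cost zero. If $g'$ arises from $g$ by
increasing one coordinate by one, add an arc $g^+\to(g')^-$ of cost $\gamma/L$.

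There is one bidder for every axis-parallel line of the grid, and we identify the
bidder with its line. Let $S_j$ be the set of the $L^{\tau-1}$ lines in direction
$j$. For $i\in S_j$, add an arc of cost $a_j$ from source $j$ to the first point
of $i$, and an arc of cost zero from the last point of $i$ to $n_i$. All
capacities are $1$, and the remaining sources are isolated.

Bidder $i\in S_j$ wants one unit under contract $j$. Its \emph{direct route},
along its own line, costs $m_j=a_j+c_{jj}+(L-1)\gamma/L$. Every other route costs
at least $m_j+\gamma/L$. Indeed, another route from source $j$ needs $L-1$ steps
in direction $j$ and at least one further step, and \eqref{eq:offset} covers the
other sources.

\paragraph{The prior}
The value of $i\in S_j$ is $m_j+\gamma z_i/(Lh)$. The $z_i\in[1,h]$ are
independent, with density $z^{-2}$ on $[1,h)$ and an atom of mass $1/h$ at $h$.
From now on we measure payoffs in units of $\gamma/(Lh)$. The direct routes of
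$S_j$ are arc-disjoint, so
\begin{equation}\label{eq:group}
 \Ex\,w(S_j)\ge L^{\tau-1}\,\Ex z_i=L^{\tau-1}(1+\ln h).
\end{equation}

\paragraph{Incentives}
Fix an auction. Let $d_i\in[0,1]$ be the quantity of its licence that bidder $i$
receives, and let $y_i\le d_i$ be the part sent on the direct route. Deliveries in
excess of the licence only add cost. Hence
\[
 u_0+\sum_iu_i\le\sum_i\bigl(z_id_i-h(d_i-y_i)\bigr),\qquad
 \sum_{i\ni g}y_i\le1\quad\text{for every grid point }g .
\]
Let $\bar d_i(z)$ be the expectation of $d_i$ given $z_i=z$. By incentive
compatibility and individual rationality, the interim payoff of type $z$ is at
least $\int_1^z\bar d_i$ \citep{Myerson1981}. Therefore
\[
 \Ex u_i\ge\int_1^h\frac{\bar d_i(z)}{z}\,dz
 =\Ex\bigl[z_id_i\mathbf1[z_i<h]\bigr].
\]
Put $\varphi_i=z_i/\tau$ if $z_i<h$, and $\varphi_i=h$ otherwise. Then
$0\le\varphi_i\le h$, and $\varphi_i$ has mean $\bar\varphi=1+(\ln h)/\tau$.
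Averaging over the groups gives
\begin{equation}\label{eq:virtual}
\begin{aligned}
 \frac1\tau\sum_{j=1}^\tau\Ex\Bigl[u_0+\sum_{i\in S_j}u_i\Bigr]
 &=\Ex\Bigl[u_0+\sum_iu_i\Bigr]-\Bigl(1-\frac1\tau\Bigr)\sum_i\Ex u_i\\
 &\le\Ex\sum_i\bigl(\varphi_id_i-h(d_i-y_i)\bigr)\ \le\ \Ex\sum_i\varphi_iy_i .
\end{aligned}
\end{equation}

\paragraph{A dual solution}
For grid points $g$ and lines $i$, define
\[
 \lambda_g=\frac{\bar\varphi}{L}\prod_{i\ni g}\frac{\varphi_i}{\bar\varphi},
 \qquad
 A_i=\frac1L\sum_{g\in i}\ \prod_{i'\ni g,\ i'\ne i}
 \frac{\varphi_{i'}}{\bar\varphi}.
\]
Then $\sum_{g\in i}\lambda_g=\varphi_iA_i$, and the capacity constraints give
\[
 \sum_i\varphi_iy_i\le\sum_iy_i\varphi_iA_i+\sum_i\varphi_i|1-A_i|
 \le\sum_g\lambda_g+\sum_i\varphi_i|1-A_i| .
\]
Two distinct lines share at most one point. So the $L$ products in $A_i$ involve
disjoint sets of bidders, and they are independent of one another and of
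$\varphi_i$. Each has mean $1$. Each also has second moment at most $h^{\tau-1}$,
because $\Ex\varphi_i^2\le h\bar\varphi\le h\bar\varphi^2$. Thus
$\Ex|1-A_i|\le(h^{\tau-1}/L)^{1/2}$. Since $\Ex\lambda_g=\bar\varphi/L$, and there
are $L^\tau$ points and $\tau L^{\tau-1}$ lines,
\begin{equation}\label{eq:dualbound}
 \Ex\sum_i\varphi_iy_i\le
 L^{\tau-1}\bar\varphi\Bigl(1+\tau\sqrt{h^{\tau-1}/L}\Bigr).
\end{equation}

If \eqref{eq:stable} holds in expectation for $S_1,\dots,S_\tau$, then
\eqref{eq:group}--\eqref{eq:dualbound} imply
\[
 \alpha\ \ge\ \frac{1+\ln h}{1+(\ln h)/\tau}\cdot
 \frac1{1+\tau\sqrt{h^{\tau-1}/L}} .
\]
The right side exceeds any given number below $\tau$ if first $h$ and then $L$ is
chosen large enough. This is a contradiction.
\end{proof}

\section{Consequences}\label{sec:consequences}

Theorems~\ref{thm:upper} and~\ref{thm:lower} give, for every price matrix,
\begin{equation}\label{eq:sandwich}
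 \tau(C)\ \le\ \alpha(C)\ \le\ \kappa(C).
\end{equation}

\subsection{Exact values}\label{subsec:exact}

\begin{corollary}[The general OD model]\label{cor:od}
Under the directed-arc convention, reserve $1/k$ of every arc for the gas of each
of the $k$ sources and run VCG. This auction is strategy-proof and $k$-stable, and
it requires $|I|+1$ linear programs of polynomial size. In the general OD model
with $k$ sources, no smaller factor is attainable on all networks.
\end{corollary}

\begin{proof}
Let $R_s$ be the network profit when only source $s$ may be used. It is
submodular, by Proposition~\ref{prop:surrogate} with $r=1$ (or identically zero,
if all contracts bar $s$). Splitting a flow by its origin gives
$R_s\le R\le\sum_{s'}R_{s'}$, so $\frac1k\sum_sR_s$ is a $k$-surrogate. It is the
profit function of the network with the stated reservations. Winner determination
there is a linear program with one flow per source, and Lemma~\ref{lem:vcg}
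applies. The matrix in Example~\ref{ex:regimes} has tropical rank $k$, so
Theorem~\ref{thm:lower} gives the last claim.
\end{proof}

\begin{example}[The series network]
In the example of \citet{CC2026}, two unit arcs $e_1,e_2$ lie in series and all
costs are zero. Bidder $X$ needs both arcs and $Y$ needs $e_1$, each drawing from
the first source. Bidder $Z$ needs $e_2$ and draws from a dedicated second source.
Each wants one unit, worth $2$. With the reservations, $X$ and $Y$ compete for
half a unit and the winner pays $1$, while $Z$ receives half a unit for free. So
$u_0=u_Z=1$ and $u_X=u_Y=0$. The coalition of the auctioneer with $X$, which
receives nothing under ordinary VCG, now receives half of its value.
\end{example}

We use the following result of \citet{DSS2005}, \citet{CJR2011} and
\citet{Shitov2013}. A real $k\times\ell$ matrix of tropical rank at most $r$ has a
lift of rank at most $r$, with $\mathbb F=\mathbb C$, provided that
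\begin{equation}\label{eq:cases}
 r\le2,\qquad\text{or}\qquad r\ge\min\{k,\ell\}-1,\qquad\text{or}\qquad
 r=3\ \text{ and }\ \min\{k,\ell\}\le6 .
\end{equation}

\begin{theorem}[Exact stability factors]\label{thm:exact}
Let $C$ be a price matrix, possibly with infinite entries, such that $r=\tau(C)$
satisfies \eqref{eq:cases}. Then $\alpha(C)=\tau(C)$, and this factor is attained
on every network. In particular, this holds whenever there are at most five
sources or at most five contracts. For all finite matrices outside finitely many
hyperplanes, $\alpha(C)=\min\{k,\ell\}$.
\end{theorem}

\begin{proof}
For finite matrices, combine the quoted result with
Theorems~\ref{thm:upper} and~\ref{thm:lower}. In general, let $m$ be an integer
larger than all finite entries of $C$, and define the finite matrix
\[
 c^{(m)}_{sj}=\min_{s',j'}\bigl\{m\mathbf1[s\ne s']+c_{s'j'}
 +m\mathbf1[j\ne j']\bigr\}.
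\]
It agrees with $C$ where $C$ is finite, and is at least $m$ elsewhere.

The matrix $C^{(m)}$ is a min-plus product with $C$ as a factor, and the tropical
rank of such a product is at most that of each factor. To see this for two
factors, take a nonsingular submatrix of the product, and choose a minimising
middle index for each entry of its cheapest assignment. If two of these indices
coincided, or if the corresponding submatrix of a factor had a different
assignment that is no more expensive, then the product would have a different
assignment that is no more expensive. Hence $\tau(C^{(m)})\le r$.

Fix a network, and let $R^{(m)}$ be its profit function for $C^{(m)}$. By the
quoted result and Proposition~\ref{prop:surrogate}, it has an $r$-surrogate
$\widetilde R^{(m)}$. For each fixed $\mu$, \eqref{eq:R} shows that
$R^{(m)}(\mu)=R(\mu)$ for all large $m$. The convex functions $\widetilde R^{(m)}$
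are thus pointwise bounded, so a subsequence converges pointwise
\citep[Theorem~10.9]{Rockafellar1970}. The limit is convex and submodular, and
lies between $R/r$ and $R$. Now apply Lemma~\ref{lem:vcg} and
Theorem~\ref{thm:lower}.

If $\min\{k,\ell\}\le5$, every $r$ satisfies \eqref{eq:cases}. Outside finitely
many hyperplanes no two assignments of a square submatrix have the same cost, and
then $\tau(C)=\min\{k,\ell\}$.
\end{proof}

\subsection{Discounts, surcharges and embargoes}\label{subsec:embargo}

Suppose that source $s$ has a finite posted price $\rho_s$. If there are $k$
contracts and contract $j$ differs from the posted prices only by a discount at
source $j$, then the diagonal is the unique cheapest assignment. So $\alpha(C)=k$,
however small the discounts are. Surcharges behave very differently.

\begin{corollary}[Few surcharges]\label{cor:surcharge}
Suppose that $c_{sj}=\rho_s+\sigma_{sj}$ with $\sigma_{sj}\in[0,\infty]$, and that
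each contract has $\sigma_{sj}>0$ for at most $d$ sources. Then
$\alpha(C)\le d+1$. For every $k\ge d+1$ there is such a matrix with
$\alpha(C)=d+1$.
\end{corollary}

\begin{proof}
Take $\mathbb F=\mathbb C$ and
\[
 X_{sj}=t^{\rho_s}\prod_{s':\,\sigma_{s'j}>0}\bigl(s-s'+t^{\sigma_{s'j}}\bigr).
\]
A factor of the product has valuation $\sigma_{sj}$ if $s'=s$, and zero otherwise.
So $X$ is a lift. After row $s$ is divided by $t^{\rho_s}$, every column lists the
values of a polynomial in $s$ of degree at most $d$. Hence $X$ has rank at most
$d+1$. For tightness, take $d+1$ contracts, where contract $j$ bars the sources
$1,\dots,j-1$. The leading square submatrix has exactly one finite assignment, so
$\tau(C)=d+1$.
\end{proof}

Call $C$ an \emph{access matrix} if $c_{sj}\in\{\rho_s,\infty\}$ for all $s,j$.
For these matrices we can go beyond the Kapranov rank.

\begin{proposition}[Access matrices of rank three]\label{prop:three}
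Every access matrix with $\tau(C)=3$ has $\alpha(C)=3$.
\end{proposition}

\begin{proof}
Let $Z_j$ be the set of sources barred by contract $j$. Call a set of sources
\emph{closed} if it is $[k]$ or an intersection of sets $Z_j$. Given a chain
$Y_0\subsetneq\dots\subsetneq Y_m$ of closed sets, choose
$s_a\in Y_a\setminus Y_{a-1}$ and a contract $j_a$ with
$Y_{a-1}\subseteq Z_{j_a}\not\ni s_a$. These sources and contracts form a
submatrix with exactly one finite assignment, so $m\le3$.

Disregard the least and the greatest closed set. Call the minimal remaining ones
\emph{points}, and the others \emph{lines}. No line contains another, so two
distinct lines contain at most one common point. By the free extension of
\citet{Hall1943}, such a configuration embeds in a possibly infinite projective
plane without new incidences among its elements. The closed sets therefore embed,
as an ordered set, in the subspace lattice $\mathcal L$ of that plane, which is
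modular with a rank function $\rk$ of maximum $3$. Let $\xi_s\in\mathcal L$ be the
image of the least closed set containing $s$, and let $\zeta_j$ be the image of
$Z_j$. Then $\xi_s\le\zeta_j$ exactly when $c_{sj}=\infty$.

We repeat the proof of Proposition~\ref{prop:surrogate} with different labels. A
label is now a nondecreasing right-continuous step function $M:\R\to\mathcal L$
that runs from the least to the greatest element. Sum, intersection and inclusion
mean pointwise join, meet and order. Put $(t^\gamma M)(\theta)=M(\theta-\gamma)$
and
\[
 \delta(M,M')=\int_\R\bigl[\rk(M(\theta)\vee M'(\theta))-\rk M'(\theta)\bigr]
 \,d\theta .
\]
Lemma~\ref{lem:arc} holds with $r=3$. Part (iii) follows pointwise by the same
calculation, with $-\rk$ in place of $\vol$. Part (ii) and the upper bound in (i)
follow from modularity and the identity
$\int[\rk M(\theta+\gamma)-\rk M(\theta)]\,d\theta=3\gamma$. If
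$\Lambda=\Lambda(M,M')>0$, there is a breakpoint $\theta_0$ of $M$ with
$M(\theta_0)\not\le M'(\theta)$ for all $\theta<\theta_0+\Lambda$. The integrand
is then at least $1$ on $[\theta_0,\theta_0+\Lambda)$, which gives the lower bound
in (i).

Call a family admissible if $\xi_s\le M_s(\mu_0+\rho_s)$ for all $s$, and
$M_{n_i}(\theta)\le\zeta_j$ for all $i,j$ and $\theta<\mu_{ij}$. Submodularity and
convexity of $\Psi$ follow as before. For $\mu_0=0$, a path of length $\theta$
from $s$ to $n_i$ gives $\xi_s\le M_{n_i}(\rho_s+\theta)$, and hence
$\rho_s+\theta\ge\mu_{ij}$ unless $s$ is barred by $j$. So $R\le\Psi(0,\cdot)$.
For the bound $\Psi(0,\cdot)\le3R$, let $M_v(\theta)$ be the join of all $\xi_s$
with $\rho_s+\dist_\lambda(s,v)\le\theta$ when $\theta<\Omega$, and the greatest
element otherwise. We obtain a $3$-surrogate, and Lemma~\ref{lem:vcg} and
Theorem~\ref{thm:lower} complete the proof.
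\end{proof}

\begin{example}[Many sources, small factor]
Let the sources be the points of a finite projective plane, and let each line
define a contract that bars its points. Then $\tau(C)=3$, so $\alpha(C)=3$,
although the numbers of sources, contracts and embargoes per contract can all be
arbitrarily large. A lift of rank three would embed the plane in a projective
plane over a field. For a non-Desarguesian plane, the upper bound in
\eqref{eq:sandwich} is therefore strict.
\end{example}

\subsection{Netting: no finite factor}\label{subsec:netting}

Under netting, capacities and transfer costs apply to the net flow on each pipe.
Under source indifference this changes nothing \citep{CC2026}. For every matrix of
higher rank it removes the guarantee altogether.

\begin{proposition}[Netting]\label{prop:netting}
Let $\tau(C)\ge2$. Under netting there is a network with two bidders on which no
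strategy-proof auction is $\alpha$-stable for any finite $\alpha$.
\end{proposition}

\begin{proof}
Take $\gamma,a_1,a_2$ as in \eqref{eq:offset}. Join source $1$ to $n_2$ by an arc
of cost $a_1$, and source $2$ to $n_1$ by an arc of cost $a_2$. Join $n_1$ and
$n_2$ by a pipe of cost $\gamma$ in each direction. All these capacities are $2$.
Bidder $j$ wants one unit under contract $j$, at value $a_j+c_{jj}+z_j$ with
$|z_j|\le\gamma$.

A unit delivered in excess of a licence costs at least $\gamma$ on its source arc
and saves at most $\gamma$ on the pipe. We may ignore such units when bounding
welfare. Let bidder $j$ receive $y_{sj}$ from source $s$, and put
$d_j=y_{1j}+y_{2j}$. The net flow on the pipe is $y_{11}-y_{22}$, so by
\eqref{eq:offset}
\begin{align*}
 u_0+u_1+u_2&\le z_1d_1+z_2d_2-\gamma\bigl(y_{12}+y_{21}+|y_{11}-y_{22}|\bigr)\\
 &\le z_1d_1+z_2d_2-\gamma|d_1-d_2|\ \le\ (z_1+z_2)\min\{d_1,d_2\}.
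\end{align*}
The choice $y_{11}=y_{22}=1$ shows that $w(I)\ge z_1+z_2$.

Suppose that the auction is strategy-proof and $\alpha$-stable. Let $d_*$ be the
infimum of $\min\{d_1,d_2\}$ over the profiles with $z_1+z_2>0$. Stability for
$S=I$ gives $d_*\ge1/\alpha$. At any such profile, strategy-proofness and
individual rationality give
\[
 u_1\ge\int_{-z_2}^{z_1}d_1(z,z_2)\,dz\ge(z_1+z_2)d_*,
\]
and likewise for $u_2$. Since $u_0\ge0$, it follows that
$\min\{d_1,d_2\}\ge2d_*$ at every such profile. Hence $d_*\ge2d_*$, which
contradicts $d_*>0$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The first issue is the meaning of the factor. It is a worst case over networks and
bids, measured on surplus net of costs. The grids in Theorem~\ref{thm:lower} are
large, one bidder can fill an arc, and when price differences between contracts
are small, so is the surplus at stake. A particular network may admit a much
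better auction.

The upper bound also says somewhat more than \eqref{eq:stable}. The function
$\Gamma(rx)/r$ in \eqref{eq:costs} is the cost function of the network with all
capacities divided by $r$. So every coalition receives at least what it could
create with its full bids in that smaller network. In particular, if reducing the
capacities by the factor $r$ does not lower the value of any coalition, the
outcome lies exactly in the core.

The second issue is the capacity convention, which \citet{CC2026} leave to the
regulator. Netting can only increase the attainable welfare. However, it makes
opposite shippers into trading partners, and Proposition~\ref{prop:netting} shows
that it then brings in the difficulties of bilateral trade. A regulator who wants
dominant strategies and a stability guarantee valid on all networks has a reason
to book the two directions separately.

\section{Conclusion and future work}\label{sec:conclusion}

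With separately booked directions, the worst-case conflict between
strategy-proofness and core stability is bounded on both sides by ranks of the
source-price matrix. Source indifference is the first step of this hierarchy. For
generic prices, for up to five sources, and for unrestricted OD bids, the best
possible factor is exactly the tropical rank.

\subsection{Future work}

We have not decided whether $\alpha(C)=\tau(C)$ for every matrix. Equality holds
in all cases settled here, including some in which $\kappa(C)$ is larger. A second
question is computational. The auction in Corollary~\ref{cor:od} uses only linear
programs, whereas the general surrogate requires minimisation over modules. The
methods of \citet{Hirai2019} may lead to an efficient implementation.

\end{document}
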